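# Non-convex Compressed Sensing in Polynomial Time with Nearly Optimal Dependence on q

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many linear measurements a polynomial-time algorithm needs for stable recovery of $s$-sparse signals in $\ell_q$ quasi-norm, $0<q\le1$. Any decoder needs $\Omega(s+qs\log(n/s))$ of them. The sum-of-squares decoder of Soma and Yoshida uses $O(s^{2/q}\log n)$, and truncated basis pursuit uses $O(s\log(n/s))$. Neither bound improves as $q$ decreases.

We give a measurement matrix with $O\big((s+qs\log(n/s))\log^8(2/q)\big)$ rows and a decoder that works for all signals simultaneously. The decoder runs in polynomial time with an exponent independent of $q$. The number of rows is optimal up to the factor $\log^8(2/q)$.

## 1 Introduction

In compressed sensing one observes $y=Ax$, where $A\in\mathbb R^{m\times n}$ is known and $x\in\mathbb R^n$ is nearly sparse. Let
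$$\sigma_s(x)_q=\min\{\|x-x'\|_q : x'\text{ has at most $s$ nonzero entries}\}.$$
A scheme is *stable in $\ell_q$* if for every $x$ its output $z$ satisfies
$$\|z-x\|_q^q\le C\,\sigma_s(x)_q^q, \tag{1.1}$$
with $C$ an absolute constant.

For $q=1$, basis pursuit achieves this with $O(s\log(n/s))$ measurements [5, 7]. One reason to take $q<1$ is that fewer measurements may suffice. Chartrand and Staneva [6] proved that $\ell_q$ minimization recovers all $s$-sparse vectors from $O(s+qs\log(n/s))$ Gaussian measurements. Foucart, Pajor, Rauhut and Ullrich showed that no stable scheme can use fewer.

**Theorem 1.1** ([10, Theorem 2.7 and its proof]). *Let $s\le n/2$. If $A$ and an arbitrary decoder satisfy (1.1) for all $x$, then $m=\Omega(s+qs\log(n/s))$. The implied constant depends only on $C$.*

However, $\ell_q$ minimization is NP-hard in general [12]. Soma and Yoshida [22] gave a polynomial-time substitute for fixed $q=2^{-j}$ and $x\in[-1,1]^n$. It attains (1.1) up to an additive $\epsilon$, using $O(s^{2/q}\log n)$ Rademacher measurements. The exponent of its running time grows with $1/q$.

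Standard results give a stronger benchmark. Run basis pursuit at sparsity $2s$ and keep the $s$ largest entries. By Lemmas 2.1 and 3.2 below, this achieves (1.1) with $O(s\log(n/s))$ measurements. We do not claim this observation as new. It leaves open whether an efficient decoder can gain the factor $q$ in Theorem 1.1. We show that it can, up to a polylogarithm of $1/q$.

**Theorem 1.2** (main theorem, informal version). *Let $q\in(0,1]$ and $s\le n/4$. There is a random matrix $A$ with*
$$m=O\big((s+qs\log(n/s))\log^8(2/q)\big)$$
*rows such that the following holds with high probability. For every $x\in[-1,1]^n$ and $\epsilon\in(0,1)$, we can compute from $Ax$ an $s$-sparse $z$ with $\|z-x\|_q^q\le C\sigma_s(x)_q^q+\epsilon$, in time $\mathrm{poly}(n,1/q,\log(1/\epsilon))$. All constants, including the degree of the polynomial, are absolute.*

The exponent $q$ may depend on $n$, and $\log(2/q)$ may be replaced by $\log\log(n/s)$ when that is smaller. We also obtain a nearly optimal bound when the constant is required to be absolute for $\|\cdot\|_q$ itself rather than its $q$-th power (Corollary 4.1).

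Our matrix is designed for its decoder and is not a Rademacher matrix. The gain over basis pursuit is asymptotic in $1/q$, and we do not know whether the polylogarithmic factor can be removed.

### 1.1 Solving Small Polynomial Systems

Instead of relaxing one non-convex problem in $n$ variables, we solve many small ones exactly.

**Theorem 1.3** (Renegar [19, Theorem 1.1]). *Consider $p$ polynomial inequalities of degree at most $d\ge2$ in $D$ real variables, with $L$-bit integer coefficients. Their feasibility can be decided with $L^{O(1)}(pd)^{O(D)}$ bit operations.*

Our systems satisfy $D\log(pd)=O(\log n)$.

### 1.2 Proof Outline

Because (1.1) concerns $q$-th powers, a decoder may amplify the tail of $x$ by $2^{O(1/q)}$. We spend this allowance on shortening the measurement vector.

**Definition 1.1** (informal version). An *$(s,\ell,\kappa)$-sketch* is a matrix with $s2^\ell$ columns from which all $s$-sparse vectors can be decoded efficiently, with noise amplified by $O(\kappa)$.

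**Theorem 1.4** (informal version). *A $(4s,\ell,2^{O(1/q)})$-sketch with $m_0$ rows yields a scheme that is stable in $\ell_q$ and has $O(m_0(1+\log(n/s)/\ell))$ rows.*

A Rademacher sketch decoded by basis pursuit has $m_0=\Theta(s\ell)$, which gains nothing. Our main task is to replace this factor $\ell$ by a power of $\log\ell$ while keeping $\log\kappa$ nearly linear in $\ell$.

**Theorem 1.5** (informal version). *There is an $(s,\ell,2^{O(\ell\log^3\ell)})$-sketch with $O(s\log^5\ell)$ rows.*

Theorem 1.2 follows by taking $\ell\log^3\ell$ of order $\min\{1/q,\log(n/s)\}$.

### 1.3 Technical Contributions

We place the coordinates at the leaves of $s$ binary trees of height $\ell$. Each node holds a linear summary of the entries below it, and higher nodes receive larger weights. If a node has few nonzero entries below it, its summary determines those of its descendants to much higher accuracy. The summaries that cannot be predicted in this way form a small rooted subforest. There are far fewer such subforests than sparse supports, so a short random projection recovers them.

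**Summaries with few parameters.** A summary should cost few measurements per nonzero entry, although the position of an entry has $\ell$ bits. We encode strings of bits by only $O(\log\ell)$ real parameters. Up to $4\ell$ of these points can still be separated by polynomials with controlled coefficients.

**Passing summaries upward.** Appending one bit at each level would create $\ell$ parameters. Re-encoding the whole position at each level would make $\log\kappa$ quadratic in $\ell$. We re-encode along the binary expansion of the height, which loses only a factor $\log\ell$ on each count.

**Predicting without the support.** The decoder does not know which nodes have few entries below them. It attempts a prediction at every node and tests the result. Some wrong predictions pass the test, but we show that their errors are also concentrated on a small subforest.

### 1.4 Related work

The closest results are [6, 10, 22], discussed above. Instance optimality of $\ell_q$ minimization is studied in [21]. The proof of Theorem 1.1 builds on Do Ba, Indyk, Price and Woodruff [8]. Price and Woodruff [18] trade a large approximation factor $C$ for $O(s\log^*s\,\log(n/s)/\log C)$ measurements. Their guarantee holds for each fixed signal with good probability, whereas ours holds for all signals at once. We know of no published polynomial-time scheme satisfying (1.1) in which the coefficient of $s\log(n/s)$ tends to zero with $q$.

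We borrow several tools:

- recovery from expanders [2] and Lepskii's rule for an unknown noise level [16];
- iterative hard thresholding [3] for tree models [1];
- the combination of small-ball and VC estimates [15];
- the indexing of Fenwick trees [9];
- the moment curve modulo a prime, a device of Erdős recorded in [20].

Lemma 4.2(c) is a quantitative relative of decoding by error-correcting pairs [17]. Hierarchies of moment summaries appear in the fast multipole method [14].

### 1.5 Organization

Section 2 collects standard estimates. Section 3 derives stable recovery from a sketch. Section 4 constructs the sketch and concludes with the main theorem.

## 2 Preliminaries

Logarithms are to base two. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor, and the operator norm of a matrix. The letter $C$ denotes absolute constants. "With high probability" means with probability at least any prescribed constant below one. Running times count bit operations, and measurements are read to polynomially many bits. A Rademacher matrix has independent uniform $\pm1$ entries.

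**Lemma 2.1** ([10, (1.5)], applied to the tail of $x$). *For $0<p\le p'$ and $s<k$, we have $\sigma_k(x)_{p'}\le(k-s)^{1/p'-1/p}\sigma_s(x)_p$.*

**Lemma 2.2** ([11, Theorem 13.11]). *Let $H$ be the adjacency matrix of a left $d$-regular bipartite graph, with columns indexed by left vertices. Suppose that any $t\le2k$ left vertices have at least $7dt/8$ neighbors. Then for all $v$ and $|S|\le k$,*
$$\|v_S\|_1\le\tfrac12\|v_{\overline S}\|_1+\tfrac2d\|Hv\|_1.$$

**Lemma 2.3** ([23, Theorem 4.6.1]). *With probability at least $1-2e^{-u^2}$, an $m\times D$ Rademacher matrix $\Gamma$ satisfies $\big|\|\Gamma z\|-\sqrt m\|z\|\big|\le C(\sqrt D+u)\|z\|$ for all $z$.*

**Lemma 2.4.** *Let $\mathcal V$ be the image of a polynomial map of degree at most $d\ge2$ on $\mathbb R^D$. With probability at least $1-\delta$, a Rademacher matrix $\Psi$ with at least $C(D\log d+\log(1/\delta))$ rows satisfies $\|\xi\|\le2\|\Psi\xi\|$ for all $\xi\in\mathcal V$.*

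*Proof.* Let $R_\xi=\{\psi:2\langle\psi,\xi\rangle^2\ge\|\xi\|^2\}$. A random sign vector $\psi$ has $\mathbf E\langle\psi,\xi\rangle^4\le3\|\xi\|^4$. By the Paley–Zygmund inequality, it lies in $R_\xi$ with probability at least $1/12$.

These sets are defined by one inequality of degree $O(d)$ with $D$ parameters, so their VC dimension is $V=O(D\log d)$ [13, Theorem 2.2]. By the $\epsilon$-net theorem [4], $O(V+\log(1/\delta))$ samples meet all of them with probability at least $1-\delta$. ∎

## 3 Signal Recovery Based on a Sketch

This section proves Theorem 1.4, stated formally as Theorem 3.1.

**Definition 3.1.** Let $\kappa\ge2^\ell$. An *$(s,\ell,\kappa)$-sketch* is a rational matrix $B$ with $s2^\ell$ columns and $\|B\|\le\kappa$, together with a decoder. The decoder receives a rational vector $y$ and rationals $X,\eta>0$. It runs in time polynomial in $s$, $\kappa$ and the input length. Whenever $x$ is $s$-sparse, $\|x\|_\infty\le X$ and $\|y-Bx\|\le\eta$, its output $\hat x$ satisfies $\|\hat x-x\|\le16\eta$.

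### 3.1 Recovery in $\ell_1$ norm

**Lemma 3.1.** *Let $k\le n/2$ and $\ell\ge16$, and let $B$ be a $(2k,\ell,\kappa)$-sketch with $m_0$ rows. There is a random matrix $A$ with $O(m_0(1+\log(n/k)/\ell))$ rows such that the following holds with high probability. For all $x\in[-1,1]^n$ and $\epsilon\in(0,1)$, we can compute from $Ax$, in time $\mathrm{poly}(n,\kappa,\log(1/\epsilon))$, a vector $\hat x$ with*
$$\|\hat x-x\|_1\le C\kappa^2\sigma_k(x)_1+\epsilon.$$

*Proof.* Put $N=2k2^\ell$. Choose $d\ge8$ independent uniformly random functions $[n]\to[N]$. Let $H_1,\dots,H_d\in\{0,1\}^{N\times n}$ be their matrices, and stack them to form $H$. The probability that $H$ violates the hypothesis of Lemma 2.2 is at most
$$\sum_{t=1}^{2k}\binom nt2^{dt}(t/N)^{dt/8}\le\sum_{t\ge1}\Big(\frac{en}{2k}\,2^{-d\ell/16}\Big)^t.$$
This is small for some $d=O(1+\log(n/k)/\ell)$. Stack $BH_1,\dots,BH_d$ to form $A$.

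Write $\sigma=\sigma_k(x)_1$. Fix $c\in[d]$, let $u=H_cx$, and let $u'$ consist of the $2k$ largest entries of $u$. Then $\|u'\|_\infty\le n$ and $\sigma_k(u)_1\le\sigma$. Lemma 2.1 gives $\|u-u'\|\le\sigma/\sqrt k$. Reading $Bu$ to accuracy $\delta$ therefore gives a vector within $\eta^*=\kappa\sigma/\sqrt k+\delta$ of $Bu'$.

The value $\eta^*$ is unknown. Run the sketch decoder with $X=n$ and $\eta_i=2^i\delta$ for $i=0,1,\dots$, until $\eta_i\ge\kappa n+\delta$. Call the outputs $u^{(i)}$. Select the least $i$ such that $\|u^{(i)}-u^{(i')}\|\le32\eta_{i'}$ for all $i'>i$. The first index $i^*$ with $\eta_{i^*}\ge\eta^*$ passes this test. Hence the selected vector is within $48\eta_{i^*}\le96\eta^*$ of $u'$.

Stacking the selected vectors for all $c$ gives $\hat u$ with
$$\beta:=\tfrac1d\|\hat u-Hx\|_1\le97\sqrt N\eta^*=O(\kappa^2\sigma+\sqrt N\delta).$$

Let $\hat x$ minimize $\|\hat x\|_1+\frac3d\|H\hat x-\hat u\|_1$, which is a linear program. Put $v=\hat x-x$, and let $S$ index the $k$ largest entries of $x$. Comparing the objective at $\hat x$ and at $x$ gives
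$$\|v_{\overline S}\|_1-\|v_S\|_1+\tfrac3d\|Hv\|_1\le2\sigma+6\beta.$$
By Lemma 2.2, the left side is at least $\frac12\|v_{\overline S}\|_1+\frac1d\|Hv\|_1$, which is at least $\frac13\|v\|_1$. Take $\delta$ to be a small multiple of $\epsilon/\sqrt N$. ∎

### 3.2 Truncation

**Lemma 3.2.** *If $z$ consists of the $s$ largest entries of $\hat x$ in absolute value, then*
$$\|z-x\|_q^q\le\sigma_s(x)_q^q+2(2s)^{1-q}\|\hat x-x\|_1^q.$$

*Proof.* Let $S$ and $T$ index the $s$ largest entries of $x$ and $\hat x$, respectively, and put $v=\hat x-x$. Then
$$\|z-x\|_q^q=\sigma_s(x)_q^q+\|v_T\|_q^q+\|x_{S\setminus T}\|_q^q-\|x_{T\setminus S}\|_q^q.$$
Since $\|\hat x_{S\setminus T}\|_q\le\|\hat x_{T\setminus S}\|_q$, the last difference is at most $\|v_{S\triangle T}\|_q^q$. Hölder's inequality gives $\|v_{S\cup T}\|_q^q\le(2s)^{1-q}\|v\|_1^q$. ∎

**Theorem 3.1** (formal version of Theorem 1.4). *In the setting of Lemma 3.1, let $s\le k/2$ and $q\in(0,1]$. In time $\mathrm{poly}(n,\kappa,1/q,\log(1/\epsilon))$ we can compute an $s$-sparse $z$ with*
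$$\|z-x\|_q^q\le\big(1+C\kappa^{2q}(s/k)^{1-q}\big)\sigma_s(x)_q^q+\epsilon.$$

*Proof.* Use Lemma 3.1 with accuracy $(\epsilon/4s)^{1/q}$, followed by Lemma 3.2. By Lemma 2.1, $\sigma_k(x)_1^q\le(k/2)^{q-1}\sigma_s(x)_q^q$. ∎

## 4 Constructing the Sketch

Throughout this section $\ell=2^\lambda$, where the integer $\lambda$ is at least a large absolute constant $\lambda_0$. Put
$$h=\lambda+2,\qquad Q=2^{8h(h+1)}.$$
For $\theta\in\mathbb R^h$, let $g(\theta)$ list the $(h+2)^h$ monomials of degree at most $h+1$ in each variable.

### 4.1 Encoding bits by few real parameters

**Lemma 4.1.** *For $1\le b\le\ell$, we can compute in time $2^{O(\ell)}$ integer points $\theta_i\in[0,2^{b+1}]^h$, $0\le i<2^b$, such that the vectors $g_i=g(\theta_i)$ satisfy the following.*

*(a) $\|g_i\|^2\le Q^b$.*

*(b) If $|S|\le4\ell$ and $i\in S$, there is a vector $c$ with $\|c\|_1\le Q^b$, $\langle c,g_i\rangle=1$, and $\langle c,g_{i'}\rangle=0$ for all $i'\in S\setminus\{i\}$.*

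*Proof.* Choose a prime $P\in[2^b,2^{b+1}]$ and set
$$\theta_i=(i\bmod P,\ i^2\bmod P,\ i^4\bmod P,\ \dots,\ i^{2^{h-1}}\bmod P).$$
Put $H=P^h$, so that $H\ge4\ell$ and $H^{4(h+1)}\le Q^b$. We have $\|g_i\|\le\|g_i\|_1\le H^{h+1}$, which proves (a).

Let $p_i$ list the multilinear monomials at $\theta_i$. Then $1\le\|p_i\|\le H$. Modulo $P$, the entries of $p_i$ are $1,i,\dots,i^{4\ell-1}$. Hence any $t\le4\ell$ of these integer vectors are linearly independent. Their Gram determinant is a positive integer, so they span a parallelepiped of volume at least one.

*Claim.* Let $T\subseteq S\setminus\{i\}$ have size $t\ge2$. Some multilinear polynomial with coefficient $\ell_1$ norm at most $H^4$ equals one at $\theta_i$ and vanishes at $\lfloor t/2\rfloor$ or more of the points indexed by $T$.

To prove this, let $V_j$ be the largest volume spanned by $j$ vectors indexed by $T$. Since $V_t\ge1$ and $V_{\lfloor t/2\rfloor}\le H^{\lfloor t/2\rfloor}$, some $j>t/2$ has $V_j\ge V_{j-1}/H$. Let $I\subseteq T$ attain $V_j$. Each vector indexed by $I$ is at distance at least $1/H$ from the span of the others.

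Write $p_i=p^\perp+\sum_{i'\in I}\alpha_{i'}p_{i'}$, with $p^\perp$ orthogonal to these vectors. Let $i^*$ maximize $|\alpha_{i'}|$. Then $1\le\|p^\perp\|+H^2|\alpha_{i^*}|$. The distance from $p_i$ to the span of the vectors indexed by $I\setminus\{i^*\}$ is therefore at least
$$\max\{\|p^\perp\|,\ |\alpha_{i^*}|/H\}\ge1/(2H^3).$$
So some vector of norm at most $2H^3$ is orthogonal to that span and has inner product one with $p_i$. It has $4\ell\le H$ entries, so its $\ell_1$ norm is at most $2H^{7/2}\le H^4$. This proves the claim.

At most $h$ applications of the claim eliminate all but at most one index $i'$ of $S\setminus\{i\}$. The polynomial $(\theta(1)-i')/(i-i')$ eliminates that index, and its coefficient norm is at most $P$. The product of these polynomials has degree at most $h+1$ in each variable and coefficient norm at most $H^{4(h+1)}$. Take $c$ to be its coefficient vector. ∎

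For a family $u=(u_i)_{0\le i<2^b}$ of vectors in $\mathbb R^D$, define
$$T_b(u)=Q^{-b}\sum_i g_i\otimes g_i\otimes u_i.$$

**Lemma 4.2.** *(a) $\|T_b(u)\|\le\sum_i\|u_i\|$.*

*(b) If at most $4\ell$ of the $u_i$ are nonzero, then $\|u_i\|\le Q^{3b}\|T_b(u)\|$ for every $i$.*

*(c) Suppose that at most $\ell$ of the $u_i$ are nonzero. Given $\xi$ and $E$ with $\|\xi-T_b(u)\|\le E$, linear programming finds vectors $\tilde u_i$ with $\|\tilde u_i-u_i\|\le2\sqrt D\,Q^{3b}E$ for every $i$.*

*Proof.* Part (a) follows from Lemma 4.1(a). For (b), contract the first two tensor factors with the vector of Lemma 4.1(b).

For (c), fix $i$ and a coordinate $e\in[D]$. The $e$-th slice of $Q^b\xi$ is a matrix
$$Y=\sum_{i'}u_{i'}(e)\,g_{i'}g_{i'}^\top+\Delta,$$
where the entries of $\Delta$ have absolute value at most $Q^bE$. Find $(c,\alpha)$ with
$$\|c\|_1\le Q^b,\qquad\langle c,g_i\rangle=1,\qquad\|Yc-\alpha g_i\|_\infty\le Q^{2b}E.$$
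Let $c^*$ be the vector of Lemma 4.1(b) for $S=\operatorname{supp}(u)\cup\{i\}$. Then $(c^*,u_i(e))$ is feasible. Every feasible pair satisfies
$$\langle c^*,Yc-\alpha g_i\rangle=u_i(e)-\alpha+\langle c^*,\Delta c\rangle,$$
so $|u_i(e)-\alpha|\le2Q^{3b}E$. Set $\tilde u_i(e)=\alpha$. ∎

### 4.2 The hierarchy of summaries

Identify the $s2^\ell$ coordinates with the leaves of $s$ complete binary trees. Leaves have height $0$ and roots have height $\ell$. For $j\ge1$, let $b(j)=2^{\nu(j)}$ be the largest power of two dividing $j$, and put $j^-=j-b(j)$. Set $b(0)=1$ and $\nu(0)=0$. The *chain* of $J$ is the sequence $J,J^-,(J^-)^-,\dots,0$.

**Lemma 4.3.** *If $j^-<i<j\le J$, then $i^-\ge j^-$, and $i$ is not in the chain of $J$.*

*Proof.* The number $i$ lies strictly between consecutive multiples of $b(j)$. So $b(i)<b(j)$, and $b(i)$ divides $j^-$, $i$ and $j$. Hence $j^-\le i-b(i)$ and $i+b(i)\le J$. On the other hand, a nonzero member $i$ of the chain arises by clearing the binary digits of $J$ below $b(i)$, so it satisfies $J<i+b(i)$. ∎

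The *sources* of a node $v$ of height $j\ge1$ are its $2^{b(j)}$ descendants of height $j^-$, numbered from left to right. For a signal $x$, define the *summary* $\phi_v$ by $\phi_v=x(v)$ at a leaf, and otherwise by
$$\phi_v=T_{b(j)}\big((\phi_w)_{w\text{ a source of }v}\big). \tag{4.1}$$
Let $t_v$ be the number of nonzero entries of $x$ in the subtree of $v$.

An *atom* of height $j$ is a tensor $\alpha\bigotimes_{i=1}^{p}\big(g(\theta^{(i)})\otimes g(\theta^{(i)})\big)$. Here $p\le\lambda$ is the number of ones in the binary expansion of $j$, and $\alpha\in\mathbb R$ and $\theta^{(i)}\in\mathbb R^h$ are arbitrary. Let $\mathcal V_{j,t}$ be the set of sums of $t$ atoms of height $j$, with $\mathcal V_{j,0}=\{0\}$. We use three facts:

- $\phi_v\in\mathcal V_{j,t_v}$;
- $\mathcal V_{j,t}-\mathcal V_{j,t'}\subseteq\mathcal V_{j,t+t'}$;
- $\mathcal V_{j,t}$ is the image of a polynomial map of degree $O(\lambda^3)$ in $O(t\lambda^2)$ variables, inside a space of dimension at most $D^*=(h+2)^{2h\lambda}=2^{O(\lambda^3)}$.

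Fix an integer $\rho=C\lambda^3$. For $0\le j\le\ell$ and $0\le a\le\nu(j)$, let $\Psi_{j,a}$ be a Rademacher matrix with $\rho2^a$ rows. By Lemma 2.4 and a union bound, with high probability
$$\|\xi\|\le2\|\Psi_{j,a}\xi\|\qquad\text{for all }j,\ a\text{ and }\xi\in\mathcal V_{j,2^{a+1}}.$$
We assume this from now on.

Choose an integer $G=2^{O(\lambda^3)}$ with $G\ge\ell^3$ and $G\ge2\sqrt{\rho\ell D^*}$. For each $j$, the stack of the matrices $\Psi_{j,a}$ has Frobenius norm at most $G$. Define $\Psi_j\xi=(G^{-6a}\Psi_{j,a}\xi)_{0\le a\le\nu(j)}$. Then $\|\Psi_j\|\le G$, and
$$\|\xi\|\le2G^{6a}\|\Psi_j\xi\|\qquad\text{for }a\le\nu(j)\text{ and }\xi\in\mathcal V_{j,2^{a+1}}. \tag{4.2}$$

Define weights by
$$\omega_0=1,\qquad\omega_j=\omega_{j-1}Q^{3b(j)}G^{6\nu(j)+7}.$$
Let $M$ be the linear map sending $x$ to $U=(U_v)_v$, where $U_v=\omega_j\Psi_j\phi_v$ for $v$ of height $j$.

We have $\sum_{j=1}^\ell b(j)=O(\ell\lambda)$ and $\sum_{j=1}^\ell\nu(j)<\ell$, so $\log\omega_\ell=O(\ell\lambda^3)$. By Lemma 4.2(a), $\|\phi_v\|$ is at most the $\ell_1$ norm of $x$ on the subtree of $v$. Consequently
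$$\|M\|\le\sqrt{\ell+1}\,\omega_\ell G2^{\ell/2}=2^{O(\ell\lambda^3)}. \tag{4.3}$$

The coordinates of $U$ fall into *blocks* $(v,a)$. Block $(v,a)$ has $\rho2^a$ coordinates and *cost* $2^a$. For $a\ge1$ its parent is $(v,a-1)$. The parent of $(v,0)$ is $(v',0)$, where $v'$ is the parent of $v$, if there is one.

A set of blocks is *closed* if it contains the parents of its members. Let $\mathcal M_W$ be the set of vectors supported on a closed set of cost at most $W$. Unions of closed sets are closed. There are at most $2^{s+3W}$ closed sets of cost at most $W$: record which roots are present and, for each block present, which of its at most three children are present.

### 4.3 Prediction

The next proposition is the core of the decoder. It turns an estimate of $U$ into one that is far more accurate outside a cheap closed set.

**Proposition 4.1.** *There is a value $W=\Theta(s\lambda^2)$ with the following property. Let $x$ be $s$-sparse with $\|x\|_\infty\le X$, and let $U=Mx$. Given $X$, $\hat U$ and $\zeta>0$ with $\|\hat U-U\|\le\zeta$, we can compute $Z$ such that*
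$$U-Z=z+z',\qquad z\in\mathcal M_W,\quad z'\in\mathcal M_{12s\ell^2},\quad\|z'\|\le\zeta/G^2.$$
*The running time is polynomial in $s$, $2^{\ell\lambda^3}$ and the input length.*

Fix the data of the proposition, and put
$$\tau=G\zeta/\lfloor\sqrt s\rfloor,\qquad E_j=6G^{6\nu(j)}\tau/\omega_j,\qquad F_j=GQ^{3b(j)}E_j.$$
The weights were chosen so that, for $j\ge1$,
$$6\ell F_j=36\ell\,G^{-6}\tau/\omega_{j-1}\le G^{-5}\tau/\omega_{j-1}\le E_{j^-}. \tag{4.4}$$

A node $v$ is *bad* if $\|\hat U_v-U_v\|>\tau$. There are at most $s/G^2$ bad nodes. A node is *clean* if its subtree, itself included, contains no bad node.

**The subroutine $\mathrm{Fit}_j(L,y,E)$.** Restrict all atom parameters to $[-R,R]$, where $R=\max\{X,2^{\ell+1}\}$. Each true summary $\phi_v$ is a sum of $t_v$ such atoms. Find the least $t\le\ell$ for which some sum $\xi$ of $t$ such atoms satisfies $\|L\xi-y\|\le E$, and fail if there is none. Return $t$ and a rational $\xi\in\mathcal V_{j,t}$ with $\|L\xi-y\|\le2E$.

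Each feasibility test has $O(\ell\lambda^2)$ variables and inequalities, of degree $O(\lambda^3)$. By Theorem 1.3, its cost is $2^{O(\ell\lambda^3)}$ times a polynomial in the input length. To find $\xi$, repeatedly bisect the parameter box along each coordinate, keeping a feasible half, and finally take the center. The Lipschitz constant of the map on the box has polynomial bit length, so polynomially many bisections suffice. Their number does not depend on $y$, so bit lengths do not accumulate over successive calls.

**The procedure $\mathrm{Explain}(v)$.** Let $v$ have height $J$. A node of its subtree is *principal* if its height lies in the chain of $J$. Below, $j$ is the height of $w$.

1. Set $(t'_v,\xi_v)=\mathrm{Fit}_J(\omega_J\Psi_J,\hat U_v,\tau)$.
2. Process the principal nodes $w$ with $j\ge1$ from the top down. Apply Lemma 4.2(c) to $\xi_w$ with $E=E_j$, obtaining $\tilde u_{w'}$ for each source $w'$. Set $(t'_{w'},\xi_{w'})=\mathrm{Fit}_{j^-}(I,\tilde u_{w'},F_j)$.
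3. Process the other nodes $w$ from the bottom up. Set $t'_w=0$, and compute $\xi_w$ from its sources by the rule (4.1).
4. From the bottom up, set $t''_w=\max\{t'_w,\ \sum_{u\text{ a child of }w}t''_u\}$.
5. *Accept* $v$ if no linear program or call to Fit failed, $t''_v\le b(J)$, and $\|\omega_j\Psi_j\xi_w-\hat U_w\|\le2\tau$ for every $w$ in the subtree.

By induction on the height, $\xi_w\in\mathcal V_{j,t''_w}$.

Call $w$ *accurate* if $t_w\le\ell$ and $\|\xi_w-\phi_w\|\le E_j$. At an accurate principal node, Lemma 4.2(c) gives $\|\tilde u_{w'}-\phi_{w'}\|\le F_j$. So step 2 succeeds there, and every source $w'$ satisfies
$$t'_{w'}\le t_{w'},\qquad\|\xi_{w'}-\phi_{w'}\|\le3F_j. \tag{4.5}$$
By (4.4), these sources are accurate too.

**Lemma 4.4.** *Suppose that $\mathrm{Explain}(v)$ completes steps 1–4 with $t''_v\le\ell$. If $w$ is an accurate node of the subtree, then every proper descendant $u$ of $w$, of height $i$, satisfies*
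$$\|\omega_i\Psi_i\xi_u-U_u\|\le G^{-4}\tau.$$

*Proof.* We use induction on the height $j$ of $w$. The case $j=0$ is vacuous.

At most $t_w+t''_w\le2\ell$ sources $w'$ of $w$ have $\xi_{w'}\ne\phi_{w'}$. Each source satisfies $\|\xi_{w'}-\phi_{w'}\|\le3F_j$. For principal $w$ this is (4.5). Otherwise $\xi_w-\phi_w=T_{b(j)}((\xi_{w'}-\phi_{w'})_{w'})$, and the bound follows from Lemma 4.2(b).

By Lemma 4.3, a node of height strictly between $j^-$ and $j$ is not principal, and its sources have height at least $j^-$. Repeated use of Lemma 4.2(a) thus gives $\|\xi_u-\phi_u\|\le6\ell F_j$ whenever $j^-\le i<j$. For these nodes, the conclusion follows from (4.4), $\omega_i\le\omega_{j-1}$ and $\|\Psi_i\|\le G$.

The sources of $w$ are accurate by (4.4), so the induction hypothesis covers all lower nodes. ∎

**Lemma 4.5.** *A clean node $v$ of height $J$ with $t_v\le b(J)$ is accepted. Every clean accepted node satisfies $t''_v\le t_v$.*

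*Proof.* Suppose that $v$ is clean and $t_v\le b(J)$. Then $\phi_v$ is feasible in step 1. Hence $t'_v\le t_v$ and $\omega_J\|\Psi_J(\xi_v-\phi_v)\|\le3\tau$. The difference $\xi_v-\phi_v$ lies in $\mathcal V_{J,2b(J)}$, so $v$ is accurate by (4.2).

Applying (4.5) down the chain shows that no step fails and that $t'_w\le t_w$ throughout the subtree. It follows that $t''_v\le t_v$. The final test holds at $v$ by step 1, and below $v$ by Lemma 4.4 and cleanness. So $v$ is accepted.

If instead $v$ is accepted and $t_v>b(J)$, then $t''_v\le b(J)<t_v$. ∎

We need one combinatorial estimate.

**Lemma 4.6.** *Assign nonnegative integers $\mu_w$ to the nodes. Suppose that each is at least the sum of the values at its children, and that the values at the roots sum to at most $3s$. Call a node $w$ of height $j$* heavy *if $\mu_w>b(j)$, and* exposed *if it and all its ancestors are heavy. Then*
$$\sum_{w\text{ exposed}}b(\operatorname{height}(w))=O(s\lambda^2).$$

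*Proof.* For each $w$, place $\mu_w-\sum_{u\text{ a child of }w}\mu_u$ tokens on some leaf of its subtree. There are at most $3s$ tokens, and each subtree holds at least $\mu_w$ of them. An exposed node of height $j$ divides a charge of $b(j)$ equally among the tokens in its subtree.

Fix a token. The exposed nodes on its path to the root, if any, occupy the heights $j_0,\dots,\ell$ for some $j_0$. The one at height $j$ has more than $b(i)$ tokens below it for every $i\in[j_0,j]$. Any $p$ consecutive integers include a multiple of a power of two larger than $p/2$. So this node has more than $(j-j_0)/2$ tokens below it.

For a fixed power of two $b$, the positive heights with $b(j)=b$ are spaced $2b$ apart. The first of them in $[j_0,\ell]$ charges the token at most $1$. The $i$-th one after it charges at most $b/(bi)=1/i$. Height $0$ charges at most $1$. Summing over the $\lambda+1$ values of $b$, the token pays $O(\lambda^2)$. ∎

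*Proof of Proposition 4.1.* Run Explain at every node, and keep the accepted nodes that have no accepted proper ancestor. In their subtrees, use the corresponding values $\xi_w$ and $t''_w$, and put $Z_w=\omega_j\Psi_j\xi_w$. At every other node, put $Z_w=0$ and let $t''_w$ be the sum of the values at its children. Define
$$\mu_w=t_w+t''_w+(\ell+1)\cdot\#\{\text{bad nodes in the subtree of }w\}.$$

Each $\mu_w$ is at least the sum of the values at its children. By Lemma 4.5, the clean kept nodes contribute at most $s$ to the total of $t''$. At most $s/G^2$ kept nodes are not clean, and each contributes at most $\ell$. Thus the values of $\mu$ at the roots sum to at most $2s+(2\ell+1)s/G^2\le3s$, and Lemma 4.6 applies.

Call $w$ a *frontier* node if it is not heavy but all its proper ancestors are. For such a node, let $a_w$ be the least nonnegative integer with $2^{a_w}\ge\mu_w$. Then $a_w\le\nu(j)$, where $j$ is the height of $w$. Let $\mathcal T$ consist of all blocks of exposed nodes, and the blocks $(w,a)$ with $a\le a_w$ of frontier nodes. This set is closed.

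An exposed node of height $j$ contributes less than $2b(j)$ to its cost. A frontier node contributes at most $4\mu_w+1$. The frontier nodes have disjoint subtrees, and their number is at most $s$ plus twice the number of exposed nodes. By Lemma 4.6, $\mathcal T$ has cost at most some $W=\Theta(s\lambda^2)$. Let $z$ be the restriction of $U-Z$ to $\mathcal T$, and let $z'$ be the rest.

Consider a frontier node $w$ of height $j$. Since $\mu_w\le b(j)\le\ell$, it is clean and $t_w\le b(j)$. By Lemma 4.5, it lies in the subtree of a kept node. Step 5 for that kept node gives
$$\omega_j\|\Psi_j(\xi_w-\phi_w)\|\le3\tau.$$
Moreover $\xi_w-\phi_w\in\mathcal V_{j,\mu_w}$, so (4.2) gives
$$\|\xi_w-\phi_w\|\le6G^{6a_w}\tau/\omega_j\le E_j.$$
This has two consequences. First, the blocks $(w,a)$ of $U-Z$ with $a>a_w$ have total norm at most
$$\omega_jG^{-6(a_w+1)}\,G\,\|\xi_w-\phi_w\|\le6G^{-5}\tau\le G^{-4}\tau.$$
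Second, $w$ is accurate, so Lemma 4.4 applies to all its proper descendants.

Every node is exposed or lies in the subtree of a frontier node. Hence $\|z'_w\|\le G^{-4}\tau$ at every node.

Finally, $U_w=Z_w=0$ when $\mu_w=0$. At most $3s(\ell+1)$ nodes have $\mu_w\ge1$, and their blocks form a closed set of cost at most $12s\ell^2$. Thus $z'\in\mathcal M_{12s\ell^2}$ and
$$\|z'\|\le\sqrt{3s(\ell+1)}\,G^{-4}\tau\le2\sqrt{3(\ell+1)}\,G^{-3}\zeta\le\zeta/G^2.\qquad∎$$

### 4.4 The sketch and the main theorem

**Theorem 4.1** (formal version of Theorem 1.5). *Let $s\ge1$ and $\ell=2^\lambda$ with $\lambda\ge\lambda_0$. For some $\kappa=2^{O(\ell\lambda^3)}$, we can sample in time $\mathrm{poly}(s,\kappa)$ a matrix with $O(s\lambda^5)$ rows that is an $(s,\ell,\kappa)$-sketch with high probability.*

*Proof.* Let $m_0=\Theta(\rho W)=\Theta(s\lambda^5)$ be a sufficiently large perfect square. Let $\Phi$ be a Rademacher matrix with $m_0$ rows, divided by $\sqrt{m_0}$. By Lemma 2.3 and a union bound over closed sets, the following hold with high probability:

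(i) $\frac78\|z\|^2\le\|\Phi z\|^2\le\frac98\|z\|^2$ for all $z\in\mathcal M_{3W}$;

(ii) $\|\Phi z'\|\le C\ell\|z'\|\le G\|z'\|$ for all $z'\in\mathcal M_{12s\ell^2}$;

(iii) $\|\Phi\|=2^{O(\ell)}$, since $\Phi$ has $s2^{O(\ell)}$ columns.

Set $B=\Phi M$. By (4.3), we can take $\kappa=2^{C\ell\lambda^3}\ge\max\{\|B\|,\|M\|\}$.

Let $x,y,X,\eta$ be as in Definition 3.1, and let $U=Mx$. The decoder maintains $\hat U$ and $\zeta$ with $\|\hat U-U\|\le\zeta$. Initially $\hat U=0$ and $\zeta=2^I\cdot16\eta$, where $I\ge0$ is the least integer making $\zeta\ge\kappa sX$. We show how to halve $\zeta$ as long as $\zeta\ge32\eta$.

Compute $Z$ by Proposition 4.1. By (ii),
$$y':=y-\Phi Z=\Phi z+e,\qquad z\in\mathcal M_W,\quad\|e\|\le\eta+\zeta/G\le\zeta/16.$$
Put $z^0=0$, and let $z^{i+1}$ be a nearest point of $\mathcal M_W$ to $z^i+\Phi^\top(y'-\Phi z^i)$. Finding this point is a knapsack problem on a forest with integer budget $W$, which dynamic programming solves in polynomial time.

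Write $\Delta_i=z^i-z$. Comparing the nearest point with $z$, and then using (i), gives
$$\begin{aligned}
\|\Delta_{i+1}\|^2&\le2\langle(I-\Phi^\top\Phi)\Delta_i,\Delta_{i+1}\rangle+2\langle e,\Phi\Delta_{i+1}\rangle\\
&\le\big(\tfrac14\|\Delta_i\|+\tfrac94\|e\|\big)\|\Delta_{i+1}\|.
\end{aligned}$$
Hence $\|\Delta_i\|\le4^{-i}\|z\|+3\|e\|$. Since $\|z\|\le2(\|y'\|+\zeta)$, we reach $\|\Delta_i\|\le\zeta/4$ after $O(\log(2+\|y'\|/\zeta))$ iterations. The new estimate $\hat U=Z+z^i$ has error at most $\zeta/4+\zeta/G^2\le\zeta/2$.

After polynomially many rounds, $\|\hat U-U\|\le16\eta$. At a leaf $v$, the first coordinate of $U_v$ is $x(v)$ times a known sign. Reading these coordinates of $\hat U$ gives the required $\hat x$. ∎

**Theorem 4.2** (formal version of Theorem 1.2). *Let $q\in(0,1]$, let $s,k$ be positive integers with $2s\le k\le n/2$, and put $r=\min\{2/q,\log(2n/k)\}$. In time $\mathrm{poly}(n)$ we can sample a matrix $A$ with*
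$$m=O\big((k+qk\log(n/k))\log^8r\big)$$
*rows such that the following holds with high probability. For all $x\in[-1,1]^n$ and $\epsilon\in(0,1)$, a deterministic algorithm computes from $Ax$, in time $\mathrm{poly}(n,1/q,\log(1/\epsilon))$, an $s$-sparse $z$ with*
$$\|z-x\|_q^q\le\big(1+C(s/k)^{1-q}\big)\sigma_s(x)_q^q+\epsilon.$$
*All constants are absolute. Theorem 1.2 is the case $k=2s$.*

*Proof.* We have $r\ge2$. Let $\lambda\ge\lambda_0$ be the least integer with $\lambda^32^\lambda\ge r$, and put $\ell=2^\lambda$. Then $\ell\lambda^3=\Theta(r)$ and $\lambda=O(\log r)$.

Theorem 4.1 gives a $(2k,\ell,\kappa)$-sketch with $\kappa=2^{O(r)}$. The definition of $r$ ensures that $\kappa^q=O(1)$ and $\kappa=n^{O(1)}$. Theorem 3.1 now gives the error bound and the running time. The number of rows is
$$O\big(k\lambda^5(1+\lambda^3\log(n/k)/r)\big),$$
and $\log(n/k)/r\le1+q\log(n/k)$. ∎

**Corollary 4.1.** *If $\lceil2s/q\rceil\le n/2$, then $O\big((s/q+s\log(qn/s))\log^8(2/q)\big)$ rows suffice to achieve $\|z-x\|_q\le C\sigma_s(x)_q+\epsilon$, with $C$ absolute, in the same running time.*

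*Proof.* Take $k=\lceil2s/q\rceil$ and additive error $q\epsilon/2$. Since $(s/k)^{1-q}\le q^{1-q}\le2q$, we get $\|z-x\|_q^q\le a+q\epsilon/2$, where $a=(1+O(q))\sigma_s(x)_q^q$. If $a\ge\epsilon/2$, then $\|z-x\|_q\le((1+q)a)^{1/q}=O(\sigma_s(x)_q)$. Otherwise $\|z-x\|_q\le\epsilon^{1/q}\le\epsilon$. ∎

**Remark (optimality).** Theorem 1.1 applies despite the additive error and the bound on $x$, because $A$ does not depend on $\epsilon$. Take $v\in\ker A$, scaled into the cube. Write $v=x-x'$, where $x$ consists of the $s$ largest entries of $v$. Decoding $Ax=Ax'$ and letting $\epsilon\to0$ gives $\|v\|_q^q\le C\sigma_{2s}(v)_q^q$. As in [7], returning a consistent vector that minimizes $\sigma_s(\cdot)_q$ then satisfies (1.1) on all of $\mathbb R^n$ with constant $2C$.

For the guarantee of Corollary 4.1, the same argument shows that the $2s$ largest entries of $v$ carry an $O(q)$ fraction of $\|v\|_q^q$. For small $q$, the $2k'$ largest entries therefore carry at most half of it, for some $k'=\Omega(s/q)$. Theorem 1.1 then applies at sparsity $k'$. For $q$ bounded away from zero, sparsity $s$ already gives the same order. Thus Theorem 1.2 and Corollary 4.1 are both optimal up to a factor $O(\log^8(2/q))$.
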